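# Game Transformations That Change Players and Strategies but Preserve Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study equilibrium-preserving transformations of normal-form games that may change the players and their strategies. A transformation consists of an arbitrary map on games and a continuous, game-independent *decoder*, which translates mixed profiles of the new game into mixed profiles of the old one. We require, for every game, that a profile is a Nash equilibrium exactly when its translation is. Unless the old games are two-player games in which some player has only two strategies, we prove the following.

- **(A)** Every decoder is a normalized multilinear map. If there are at least three old players, each is represented by her own team of new players, so the number of players never drops. Conversely, every such representation by disjoint teams becomes a decoder once some strategies are added.
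- **(B)** If no players are added, the decoders are exactly those generated by three operations: relabeling, reweighting strategies, and adding redundant strategies.
- **(C)** Every bijective decoder is a relabeling combined with a reweighting.

The excluded two-player games admit further decoders. Tewolde and Conitzer characterized the transformations that keep the game structure and act on each payoff separately. Our results need neither restriction, and they determine the transformed game up to its equilibrium set.

## 1 Introduction

### 1.1 Motivation

A common way to analyze a game is to replace it with an equivalent one. The best-known tool is the positive affine transformation (PAT), which rescales a player's payoffs and adds terms that she cannot influence. PATs extend the reach of algorithms for zero-sum and rank-1 games [Moulin and Vial, 1978; Heyman and Gupta, 2023]. This raises the question of what other tools there are.

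Tewolde and Conitzer [2024] answered it for *separable* transformations, which keep the players and strategies and apply a function to each payoff individually. Among these, only PATs preserve the equilibrium set of every game.

Many natural operations lie outside that class. One can duplicate a strategy, offer a mixture as a new pure strategy, or add a player who affects nobody. One can multiply a player's payoffs by factors that depend on her opponents' strategies, which moves the equilibria in a predictable way [Abdou et al., 2022]. In each case a fixed dictionary translates play in the new game into play in the old one. Tewolde and Conitzer [2024, Section 5] discuss changes of the game structure and set them aside. They note that it is unclear what equivalence should mean for them, and they suggest that nothing beyond a case-by-case analysis may be possible.

We give a general analysis by making the dictionary the object of study. We assume that it is continuous, that it is the same for all games, and that it translates both equilibria and non-equilibria correctly. The rule that produces the new payoffs may be non-separable, discontinuous, or uncomputable. It may even solve the old game first. Outside of $2\times n$ games, this freedom yields no dictionaries beyond an explicit finite-dimensional family. If no players are added, three familiar operations generate all of them.

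### 1.2 Overview

Sections 2 and 3 introduce transformations with a decoder and construct the basic examples. Section 4 discusses our assumptions. Section 5 contains the classification, and Section 6 relates it to earlier work.

For an illustration, consider the dictionary that squares each player's probabilities and renormalizes them:
$$(x_1,\dots,x_m)\mapsto \frac{(x_1^2,\dots,x_m^2)}{x_1^2+\dots+x_m^2}.$$
Given a game, can we find new payoffs whose equilibria correspond to the old ones under this dictionary? For $2\times2$ games we always can. By Theorem 3, there is a $3\times3$ game for which no choice of new payoffs works, and there is such a $2\times2\times2$ game as well.

Proofs that are omitted or sketched in the main text are given in full in the appendix.

## 2 Normal-Form Games

Write $[n]=\{1,\dots,n\}$. A *format* $S=S^1\times\dots\times S^N$ specifies $N\ge2$ players and strategy sets $S^i=[m_i]$ with $m_i\ge2$. A game $G$ of format $S$ is a tuple of utility functions $u_i:S\to\mathbb R$. We extend $u_i$ multilinearly to $\prod_i\mathbb R^{m_i}$. The set of mixed profiles is $\Delta(S)=\prod_i\Delta(S^i)$. The set of Nash equilibria $\mathrm{NE}(G)\subseteq\Delta(S)$ is nonempty [Nash, 1951].

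We call $S$ a *$2\times n$ format* if $N=2$ and $\min(m_1,m_2)=2$. All other formats satisfy $|S^{-i}|\ge3$ for every player $i$.

Transformed games have a second format $T$, with $M$ players. We write $\sigma$ for mixed profiles of $S$ and $\tau$ for those of $T$. We obtain coordinates on $\Delta(T)$ by dropping each player's last probability. A function on $\Delta(T)$ is *multilinear* if it has the form
$$W(\tau)=\sum_{\mathbf b\in T}\tau^1_{b_1}\cdots\tau^M_{b_M}\,w(\mathbf b).$$
Equivalently, it is a polynomial of degree at most one in the coordinates of each player. For a vector $w$, we write $|w|$ for the sum of its entries.

A *payoff difference* of a game $(u'_j)_j$ of format $T$ is a function $\tau\mapsto u'_j(b,\tau^{-j})-u'_j(b',\tau^{-j})$. It is multilinear and does not depend on player $j$. A profile at which all payoff differences vanish is an equilibrium. For completely mixed profiles, the converse holds too.

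## 3 Preliminaries on Game Transformations

### 3.1 Transformations with a Decoder

**Definition 1.** Let $H$ be any map from games of format $S$ to games of format $T$, and let $\psi=(\psi^1,\dots,\psi^N):\Delta(T)\to\Delta(S)$ be continuous. The pair $(H,\psi)$ *universally preserves Nash equilibria* if, for all games $G$ and all $\tau\in\Delta(T)$,
$$\tau\in\mathrm{NE}(H(G))\iff\psi(\tau)\in\mathrm{NE}(G).$$
A continuous map $\psi$ is a *decoder* if this holds for some $H$.

A PAT replaces $u_i$ by $\alpha^iu_i+c^i$, where $\alpha^i>0$ and $c^i$ depends only on the opponents' strategies. Its decoder is the identity. The following three *elementary transformations* have other decoders.

1. **Relabeling.** Permute the players and their strategies. The decoder undoes the permutation.
2. **Reweighting.** Fix weights $\lambda^i_a>0$. Multiply the payoff of player $i$ at a pure profile $\mathbf a$ by $\prod_{k\ne i}\lambda^k_{a_k}$. The decoder is $\psi^i(\tau)_a=\lambda^i_a\tau^i_a/\sum_{a'}\lambda^i_{a'}\tau^i_{a'}$.
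3. **Adding a redundant strategy.** Give a player a new pure strategy that acts, for everybody's payoffs, like a fixed mixture of her old strategies. The decoder replaces it with that mixture.

Reweightings appear as projective transformations of the replicator dynamics [Hofbauer and Sigmund, 1998] and as scalings in Abdou et al. [2022]. Redundant strategies underlie the invariance requirement of Kohlberg and Mertens [1986].

All three operations preserve best responses, and hence equilibria. For a reweighting, player $i$'s vector of payoffs against $\tau^{-i}$ is a positive multiple of her old vector against $\psi^{-i}(\tau)$, and $\tau^i$ has the same support as $\psi^i(\tau)$. The other two cases are immediate.

### 3.2 Teams

When players are added, several new players may jointly act for one old player.

**Definition 2.** A *team map* specifies, for each $i\in[N]$, a nonempty team $J_i\subseteq[M]$ and nonzero vectors $w^i(\mathbf b)\in\mathbb R_{\ge0}^{m_i}$ that depend only on $(b_j)_{j\in J_i}$. It is given by
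$$\psi^i(\tau)=\frac{W^i(\tau)}{|W^i(\tau)|},\qquad W^i(\tau)=\sum_{\mathbf b\in T}\tau^1_{b_1}\cdots\tau^M_{b_M}\,w^i(\mathbf b).$$
A member $j\in J_i$ is a *leader* if, for each $a\in S^i$, she has a pure strategy that makes $w^i(\mathbf b)$ a multiple of the unit vector $e_a$, whatever the others play.

Thus each pure profile of a team stands for a weighted mixed strategy of its old player. Players outside all teams are dummies.

**Proposition 1.** *A team map whose teams are pairwise disjoint and each have a leader is a decoder.*

*Proof.* Put $\hat w^i=w^i/|w^i|$ and let $\hat W^i$ be its multilinear extension. Then $\hat W^i(\tau)$ is a mixed strategy with the same support as $\psi^i(\tau)$. Pay the dummies zero, and pay each member of $J_i$ the amount $u_i(\hat w^i(\mathbf b),w^{-i}(\mathbf b))$. Since the teams are disjoint, her expected payoff is
$$\Big(\prod_{k\ne i}|W^k(\tau)|\Big)\,u_i\big(\hat W^i(\tau),\psi^{-i}(\tau)\big).$$
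She influences this expression only through $\hat W^i(\tau)$. If $\psi^i(\tau)$ is a best response in $G$, then so is $\hat W^i(\tau)$, and no member can gain. Otherwise, the leader gains by imposing a pure best response. ∎

With two old players, teams can overlap. For example, add a third player with zero payoffs whose choice $c$ selects weights $\lambda^{1,c},\lambda^{2,c}$ for both old players. Replace the payoffs $A_{ab},B_{ab}$ by $A_{ab}\lambda^{2,c}_b,B_{ab}\lambda^{1,c}_a$. For each mixed strategy of the third player this is a reweighting, so equilibria are preserved.

## 4 Discussion of Restrictions

Definition 1 requires one decoder for all games. This is the counterpart of universality in Tewolde and Conitzer [2024]. Without it, any two games of the same format with a unique, completely mixed equilibrium would count as equivalent.

The definition also requires both implications. Reductions in complexity theory, such as Nash homomorphisms [Abbott et al., 2005], only ask that new equilibria decode to old ones. They can reduce any number of players to three [Bubelis, 1979], and our classification does not cover them in general. It does cover them when $H$ is continuous and the decoding map is fixed, continuous and injective (Corollary 2).

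The decoder determines the equilibrium set of $H(G)$, but it cannot determine the payoffs. Indeed, we may always replace $H(G)$ by another game with the same equilibria, a relation that is co-NP-hard to decide [Du, 2008]. Corollary 3 recovers the payoffs under further assumptions.

Finally, $2\times n$ formats have to be excluded. Let $x$ be the probability of the first of player 1's two strategies.

**Proposition 2.** *In a $2\times n$ format, $(x,y)\mapsto(h(x),y)$ is a decoder for every increasing homeomorphism $h$ of $[0,1]$.*

*Proof.* Player 2's strategies are affine functions of $x$, and their upper envelope is convex and piecewise linear. Each strategy touches the envelope nowhere, at one kink or endpoint, or along one maximal linear piece.

Choose a convex piecewise linear function whose kinks are exactly the $h$-preimages of the old kinks. For each strategy, choose an affine minorant that touches this function exactly on the $h$-preimage of the old contact set. Use these minorants as player 2's new payoffs. Her best responses to $x$ are now her old best responses to $h(x)$. Keep player 1's payoffs, and note that $h$ preserves supports. ∎

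## 5 Transformations that Preserve Nash Equilibria

To our knowledge, the three theorems of this section are new. The first describes all decoders, for a target format $T$ of any size.

**Theorem 1.** *Suppose $S$ is not a $2\times n$ format. Then every decoder $\psi:\Delta(T)\to\Delta(S)$ is a team map, and every pure profile of $S$ is the image of a pure profile of $T$. The teams can be chosen so that*

1. *they are pairwise disjoint if $N\ge3$;*
2. *neither contains all $M$ players if $N=2$.*

**Corollary 1.** *Let $N\ge3$. Every decoder has $M\ge N$. Moreover, a map $\Delta(T)\to\Delta(S)$ extends to a decoder after adding strategies to $T$ if and only if it is a team map with pairwise disjoint teams.*

For the "if" direction, give one member of each team the $m_i$ strategies that make her a leader, and apply Proposition 1. The rest follows from Theorem 1.

If no players are added, we obtain an exact equivalence chain.

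**Theorem 2.** *Suppose $S$ is not a $2\times n$ format, $M\le N$, and $\psi:\Delta(T)\to\Delta(S)$ is continuous. The following are equivalent.*

- *(i) The map $\psi$ is a decoder.*
- *(ii) We have $M=N$ and, after renumbering the new players, each $\psi^i$ depends only on $\tau^i$. Furthermore, there is an $H$ such that, for all $G$, $i$ and $\tau$, the strategy $\tau^i$ is a best response to $\tau^{-i}$ in $H(G)$ exactly when $\psi^i(\tau)$ is a best response to $\psi^{-i}(\tau)$ in $G$.*
- *(iii) The map $\psi$ is the decoder of a composition of elementary transformations.*

For invertible decoders, no assumption on the number of new players is needed.

**Theorem 3.** *Suppose $S$ is not a $2\times n$ format. Every bijective decoder $\Delta(T)\to\Delta(S)$ is that of a reweighting followed by a relabeling. In particular, $T$ equals $S$ up to the order of the players.*

Let us state two consequences. The first weakens Definition 1 to a single implication. The second determines the payoffs.

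**Corollary 2.** *Suppose $S$ is not a $2\times n$ format. Let $H$ be continuous, let $\psi$ be continuous and injective, and suppose $\psi(\mathrm{NE}(H(G)))\subseteq\mathrm{NE}(G)$ for all $G$. Then $\psi$ is the decoder of a reweighting followed by a relabeling.*

**Corollary 3.** *Suppose $S$ is not a $2\times n$ format and $(H,\psi)$ universally preserves Nash equilibria, with $\psi$ bijective. Assume that $H$ is an affine map of the payoffs, or that it is separable once the relabeling of Theorem 3 is undone. Then $H(G)$ arises from $G$ by a PAT followed by a fixed reweighting and relabeling. In the affine case, the additive terms of the PAT may depend on $G$.*

We now turn to the proof of Theorem 1. Fix a pair $(H,\psi)$ as in Definition 1 and an old player $k$. Put $K=|S^{-k}|\ge3$ and
$$F(\tau)=\bigotimes_{i\ne k}\psi^i(\tau)\in\mathbb R^K.$$
This is the distribution of play that player $k$ faces. The first lemma turns equilibrium preservation into a geometric property of $F$.

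**Lemma 1.** *The decoder attains every pure profile of $S$. For every linear functional $f$ on $\mathbb R^K$, there is a set $\mathcal D_f$ of multilinear functions, each independent of some player, such that:*

- *(a) if all members of $\mathcal D_f$ vanish at $\tau\in\Delta(T)$, then $f(F(\tau))=0$;*
- *(b) if $\tau$ is completely mixed and $f(F(\tau))=0$, then all members of $\mathcal D_f$ vanish at $\tau$.*

*Moreover, $F(U)$ spans $\mathbb R^K$ for every nonempty open $U\subseteq\Delta(T)$.*

*Proof.* Each pure profile is the unique equilibrium of some game $G$, and $H(G)$ has an equilibrium. This proves the first claim.

Regard $f$ as a function on $S^{-k}$. Let $G_f$ pay player $k$ according to $f$ for her first strategy, and let all other payoffs be zero. Then
$$\mathrm{NE}(G_f)\cap\mathrm{NE}(G_{-f})=\{\sigma:f(\sigma^{-k})=0\}.$$
The payoff differences of $H(G_f)$ and $H(G_{-f})$ therefore form a set $\mathcal D_f$ with properties (a) and (b).

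If $f\circ F$ vanishes on an open set, then (b) forces every member of $\mathcal D_f$ to be zero. By (a), $f\circ F$ vanishes everywhere. The first claim now gives $f=0$. ∎

The sets $\mathcal D_f$ may depend on $f$ in an arbitrary way, and $F$ is only known to be continuous. The next lemma overcomes both difficulties. Call a polynomial *bi-affine* if it lies in the span of $1,s,t,st$. Call a map on an interval *projective* if it is constant, or if it maps injectively into a line and preserves cross-ratios.

**Lemma 2.** *Let $I,J$ be open intervals and let $\Phi:I\times J\to\mathbb R^2$ be continuous, with image contained in no line. Suppose the preimage of every line is the common zero set of a family of bi-affine polynomials. Then $\Phi(s,\cdot)$ is projective for every $s$.*

*Proof sketch.* Each set $\{s\}\times J$ maps into a line $\Lambda_s$. Locally, these lines form a rectifiable curve in the space of lines, so this curve has tangents. At a point of tangency $s_0$, we cut the nearby lines $\Lambda_s$ with test lines that converge to $\Lambda_{s_0}$. Each test line gives a fractional linear relation between $s$ and $t$. In the limit, these relations force $\Phi(s_0,\cdot)$ to preserve cross-ratios. ∎

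**Lemma 3.** *The map $F$ is rational on some open box of completely mixed profiles.*

*Proof sketch.* Lemmas 1 and 2 show that $F$ is projective in each coordinate separately. Interpolation from three values per coordinate makes it rational. ∎

**Lemma 4.** *There is a multilinear map $P:\Delta(T)\to\mathbb R^K_{\ge0}\setminus\{0\}$ with $F=P/|P|$ on all of $\Delta(T)$. Its entries have no common factor, and it is independent of at least one player.*

*Proof sketch.* Write the rational map of Lemma 3 in lowest terms as $P/|P|$. For generic $f$, the polynomial $f\circ P$ is irreducible by Bertini's theorem. If it changes sign on the box, it divides every member of $\mathcal D_f$. This bounds its degree. Lemma 1(a) then carries the formula to the whole strategy space. ∎

*Proof of Theorem 1.* Given $i$, apply Lemma 4 with some $k\ne i$ and take the marginal of $P$ on $S^i$. Divide this vector by the greatest common divisor of its entries. The divisor has no zero on $\Delta(T)$, so we may take it to be positive. Divisors of nonzero multilinear polynomials are multilinear. We thus obtain $\psi^i=W^i/|W^i|$, where $W^i$ is multilinear, nonnegative and nowhere zero, and its entries have no common factor. Let $J_i$ be the set of players on which $W^i$ depends. It is nonempty because $\psi^i$ is not constant.

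Now let $k$ be arbitrary. The entries of $\bigotimes_{i\ne k}W^i$ have no common factor, since an irreducible common factor would divide all entries of one $W^i$. This vector defines the same map $F$ as the vector $P$ of Lemma 4. Hence the two agree up to a constant.

It follows that $\bigotimes_{i\ne k}W^i$ is multilinear, so the teams $J_i$ with $i\ne k$ are pairwise disjoint. It also follows that these teams together omit some player. Varying $k$ proves conclusions 1 and 2.

Finally, if $\psi(\tau)$ is pure, then nonnegativity implies that every pure profile in the support of $\tau$ has the same image. Lemma 1 completes the proof. ∎

## 6 Further Related Literature

The closest work is that of Tewolde and Conitzer [2024]. We use their theorem for the separable case of Corollary 3. We also borrow their idea of testing a transformation on games in which all but one player are indifferent. Moulin and Vial [1978] and Morris and Ui [2004] study when two given games of the same format have the same preferences or best responses. Abdou et al. [2022] study how particular structure-changing operations interact with game decompositions. Pahl [2023] studies equivalence under affine maps of strategy spaces. In those works, the form of the operations is given in advance. Here it is derived from equilibrium preservation.

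Theorem 2 is similar in spirit to the results of Thompson [1952] and Elmes and Reny [1994], who generate equivalence of extensive forms from a few elementary moves. The proof of Corollary 2 uses the parametrization of equilibria from the structure theorem of Kohlberg and Mertens [1986].

Lemmas 2–4 are a variant of the fundamental theorem of projective geometry. Shiffman [1995] gives a local version of that theorem. Artstein-Avidan and Slomka [2017] treat maps that preserve lines in finitely many directions. Khovanskii [1980] and Timorin [2012] classify sufficiently smooth maps that take lines to circles or to certain families of conics. Our maps are neither assumed smooth nor injective, so we give a direct proof.

## 7 Conclusion

We studied transformations that may change the players and strategies of a game, subject to a fixed continuous decoder that preserves equilibria in both directions. Outside of $2\times n$ formats, every decoder is a team map. If no players are added, relabeling, reweighting and redundancy generate all decoders, and the invertible ones need only the first two operations. A search for further equivalences of this kind can therefore be confined to an explicit family.

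Some questions remain. We have not determined which team maps with overlapping or leaderless teams are decoders as they stand. We also do not know whether continuity of the decoder follows from the other assumptions.

## A Proofs of the Lemmas in Section 5

The standard facts C.1–C.4 are stated in Appendix C.

### Proof of Lemma 2

Call a subset of $I\times J$ a *zero set* if it is the common zero set of a family of bi-affine polynomials. Preimages of lines, and hence of points, are zero sets. A zero set that contains two points of a row $\{s\}\times J$ contains the whole row, and likewise for columns. A zero set that contains two rows is all of $I\times J$. In particular, each $\Phi(s,\cdot)$ is constant or maps injectively into a line $\Lambda_s$.

Fix $s_*$ for which $\Phi(s_*,\cdot)$ is not constant. Choose affine coordinates $\Phi=(x,y)$ such that $x(s_*,\cdot)$ is injective. Choose distinct $c_1,c_2$ in the open interval $x(s_*,J)$. By continuity, we may shrink $I$ around $s_*$ so that $c_1,c_2\in x(s,J)$ for all $s\in I$. Then each $x(s,\cdot)$ is injective, and $\Lambda_s$ has an equation
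$$y=A(s)x+B(s).$$
The curve $\gamma=(A,B)$ is continuous. It is injective because no preimage of a line contains two rows.

**1. The curve $\gamma$ is locally rectifiable.** Let $c\in\{c_1,c_2\}$. Suppose that $A(s)c+B(s)$ takes a value $y_0$ at three distinct points $s_1,s_2,s_3$. Choose $t_l$ with $\Phi(s_l,t_l)=(c,y_0)$.

If the $t_l$ are all equal, a whole column maps to $(c,y_0)$. Otherwise, the three vectors $(1,s_l,t_l,s_lt_l)$ are linearly independent, so only one proper zero set contains the three points. The preimage of the point $(c,y_0)$ then equals the preimage of the line $x=c$. In both cases, every $\Lambda_s$ passes through $(c,y_0)$.

Thus $Ac+B$ is constant or takes each value at most twice. By C.1, it has locally bounded variation. As this holds for two values of $c$, the curve $\gamma$ is locally rectifiable.

**2. A limit of cross-ratios.** Reparametrize $\gamma$ by arc length, writing $s=s(r)$. By C.1, the reparametrized curve has a nonzero derivative at a dense set of points. Fix one of them, take it to be $r=0$, and put $s_0=s(0)$. After subtracting an affine function of $x$ from $y$, we have
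$$A(s(r))=\alpha r+o(r),\qquad B(s(r))=\beta r+o(r),\qquad(\alpha,\beta)\ne(0,0).$$

Let $h=x(s_0,\cdot)$. Choose distinct $x_1,\dots,x_4\in h(J)$ with $\alpha x_l+\beta\ne0$. Choose $a,b$ with $a\beta\ne b\alpha$, and define the distinct numbers
$$z_l=\frac{ax_l+b}{\alpha x_l+\beta}.$$
For small $\varepsilon>0$, put $s_l=s(\varepsilon z_l)$. The line $\Lambda_{s_l}$ meets the test line $y=\varepsilon(ax+b)$ at the abscissa
$$\frac{\varepsilon b-B(s_l)}{A(s_l)-\varepsilon a}\ \longrightarrow\ \frac{b-\beta z_l}{\alpha z_l-a}=x_l\qquad(\varepsilon\to0).$$
By continuity and the intermediate value theorem, this intersection point equals $\Phi(s_l,t_l)$ for some $t_l$ with $t_l\to h^{-1}(x_l)$.

The four points $(s_l,t_l)$ lie in the preimage of the test line, so a nonzero bi-affine polynomial vanishes on them. They lie in distinct rows and columns. Hence this polynomial is not a function of $s$ times a function of $t$, and it defines an invertible fractional linear relation between $s$ and $t$. The $s_l$ and the $t_l$ therefore have the same cross-ratio. Writing $\operatorname{cr}$ for the cross-ratio, we obtain
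$$\operatorname{cr}\big(h^{-1}(x_1),\dots,h^{-1}(x_4)\big)=\lim_{\varepsilon\to0}\operatorname{cr}\big(s(\varepsilon z_1),\dots,s(\varepsilon z_4)\big).\tag{1}$$
The right-hand side depends only on $z_1,\dots,z_4$.

**3. Affine invariance.** Fix one map $\omega(x)=(a_0x+b_0)/(\alpha x+\beta)$ with $a_0\beta\ne b_0\alpha$. Let $\Omega$ be the image under $\omega$ of $h(J)$ with the possible pole removed. This set is open, and $\kappa=h^{-1}\circ\omega^{-1}$ is continuous and injective on it.

For every nonconstant affine function $\theta$, the map $\theta\circ\omega$ has the same form as $\omega$. Comparing (1) for these two maps gives
$$\operatorname{cr}\big(\kappa(w_1),\dots,\kappa(w_4)\big)=\operatorname{cr}\big(\kappa(\theta w_1),\dots,\kappa(\theta w_4)\big)\tag{2}$$
whenever the $w_l$ are distinct and all $w_l$ and $\theta w_l$ lie in $\Omega$.

**4. Conclusion.** The function $\kappa$ is locally monotone, so it is differentiable at some $w_0\in\Omega$. Let $w'\in\Omega$. Applying (2) to a translation shows that
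$$\kappa(w+w'-w_0)=\mu(\kappa(w))$$
for all $w$ near $w_0$, where $\mu$ is fractional linear. If $\kappa'(w_0)$ were zero, then $\kappa'$ would vanish on all of $\Omega$, contradicting injectivity. So $\kappa'(w_0)\ne0$.

Now take $\theta(w)=w_0+\delta w$ in (2) and let $\delta\to0$. The right-hand side tends to $\operatorname{cr}(w_1,\dots,w_4)$. Hence $\kappa$ preserves cross-ratios. So does $h$, by continuity at the one point that may have been removed. The points $s_0$ considered here are dense in $I$, and letting $s_0\to s_*$ proves the lemma. ∎

### Proof of Lemma 3

Fix an open coordinate box of completely mixed profiles. Since $|F|=1$, every affine function of $F$ is a linear functional of $F$. On a coordinate segment, the members of $\mathcal D_f$ are affine. By Lemma 1, if $f\circ F$ vanishes at two points of the segment, it vanishes throughout. So on each such segment, $F$ is constant or maps injectively into a line.

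Single out one coordinate $t$, and write the box as $J\times B$. The set $O$ of those $z\in B$ for which $F(\cdot,z)$ is not constant is open. For $z\in O$, let $\Lambda_z$ be the line containing $F(J,z)$.

Let $B'\subseteq O$ be any open box. The set $F(J\times B')$ spans $\mathbb R^K$ and $K\ge3$, so the lines $\Lambda_z$ with $z\in B'$ are not all equal. Hence $\Lambda_z\ne\Lambda_{z'}$ for some $z,z'\in B'$ that differ in a single coordinate $s$.

Restrict $F$ to the corresponding $(s,t)$-rectangle. Compose it with an affine map to $\mathbb R^2$ that is injective on the plane through $\Lambda_z$ and one further image point. The members of each $\mathcal D_f$ are bi-affine on the rectangle, so Lemma 2 applies. It shows that $F(\cdot,z)$ is projective.

Such points $z$ are thus dense in $O$. By continuity, $F(\cdot,z)$ is projective for all $z\in O$, and it is constant for all other $z$. Consequently, every entry of $F$ is constant or fractional linear in each coordinate separately. Apply C.4 to the entries in turn. ∎

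### Proof of Lemma 4

By Lemma 3, we have $F=P/|P|$ on an open box $U$ of completely mixed profiles, where $P$ is a vector of real polynomials with no common factor. Shrinking $U$ and changing the sign of $P$ if needed, we may assume $|P|>0$ on $U$.

The Zariski closure of $F(U)$ is irreducible. It contains a line, because $F$ is nonconstant on some coordinate segment in $U$. It is larger than that line, because $F(U)$ spans $\mathbb R^K$. So its dimension is at least two. By C.2, there is a proper algebraic set $E\subset\mathbb C^K$ such that $f\circ P$ is irreducible for all $f\notin E$.

Let $\mathcal F$ be the set of real functionals $f\notin E$ for which $f\circ P$ takes both signs on $U$. This set is open and nonempty. For $f\in\mathcal F$, Lemma 1(b) and C.3 show that $f\circ P$ divides every member of $\mathcal D_f$. By Lemma 1(a), some member is nonzero. Therefore $f\circ P$ is multilinear and independent of some player. Lemma 1(a) also gives
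$$f(P(\tau))=0\ \Longrightarrow\ f(F(\tau))=0\qquad\text{for all }f\in\mathcal F,\ \tau\in\Delta(T).\tag{3}$$

Since $\mathcal F$ spans the dual space, $P$ is multilinear. For generic $f$, the polynomial $f\circ P$ depends on every player on which $P$ depends. So $P$ is independent of some player. Moreover, $P$ has no zero on $\Delta(T)$, because (3) would force $F=0$ there.

Fix $\tau\in\Delta(T)$ and consider the hyperplane $V_\tau=\{f:f(P(\tau))=0\}$. As $K\ge3$, there are $\tau_1,\tau_2\in U$ such that $P(\tau),P(\tau_1),P(\tau_2)$ are linearly independent. Hence the functionals in $V_\tau$ that take both signs on $P(U)$ form a nonempty open subset of $V_\tau$. Unless $V_\tau\subseteq E$, the set $\mathcal F\cap V_\tau$ therefore spans $V_\tau$. In that case, (3) makes $F(\tau)$ proportional to $P(\tau)$.

The set $E$ contains only finitely many hyperplanes. So the exceptional $\tau$ are among those at which $P(\tau)$ has one of finitely many directions. The direction of $P$ is not constant, so these points lie in a proper algebraic subset. By continuity, $F$ and $P$ are proportional everywhere, that is, $P=|P|\,F$. The function $|P|$ has no zero on the connected set $\Delta(T)$, so it is positive. Hence $P$ is nonnegative. ∎

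## B Remaining Proofs for Section 5

### Proof of Theorem 2

Section 3.1 gives (iii)⇒(ii). The definition of an equilibrium gives (ii)⇒(i).

Assume (i). If $N\ge3$, Theorem 1 provides $N$ disjoint nonempty teams among $M\le N$ players. So $M=N$ and the teams are distinct singletons.

If $N=2$, then $M=2$ and Theorem 1 again makes both teams singletons. Suppose they coincide, say $J_1=J_2=\{1\}$. Let $G$ be a $2\times2$ coordination game with three equilibria, padded with strictly dominated strategies. Fix $\tau^2$. The set of $\tau^1$ with $(\tau^1,\tau^2)\in\mathrm{NE}(H(G))$ is convex, so its image under $\psi$ is connected. Since $\psi$ ignores $\tau^2$ and attains all pure profiles, this image contains both pure equilibria of $G$. It is also finite, a contradiction.

After renumbering, we thus have
$$\psi^i(\tau)=\frac{\sum_b\tau^i_b\,\lambda^i_b\,\hat w^i(b)}{\sum_b\tau^i_b\,\lambda^i_b},\qquad\lambda^i_b=|w^i(b)|>0,\quad\hat w^i(b)\in\Delta(S^i).$$
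By Theorem 1, every pure strategy of player $i$ occurs among the $\hat w^i(b)$. Pick one occurrence of each, and add the remaining $\hat w^i(b)$ as redundant strategies. Then reweight by the $\lambda^i_b$ and relabel. This composition has decoder $\psi$. ∎

### Proof of Theorem 3

A continuous bijection between these compact sets is a homeomorphism. So $\Delta(T)$ and $\Delta(S)$ have the same dimension $d$, and $\psi$ maps boundary to boundary. The two polytopes have $d+M$ and $d+N$ facets, respectively.

By Theorem 1, the support of $\psi(\tau)$ depends only on the support of $\tau$. Hence each facet of $\Delta(T)$ maps into some facet of $\Delta(S)$. Suppose that two distinct facets
$$C_1=\{\tau^j_b=0\},\qquad C_2=\{\tau^{j'}_{b'}=0\}$$
both map into $\{\sigma^i_a=0\}$.

If $j=j'$, every pure profile lies in $C_1\cup C_2$. Then no pure profile decodes to one that uses $a$, contradicting Theorem 1.

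So let $j\ne j'$, and choose $\tau_*\in C_1\cap C_2$. Let $F=\bigotimes_{l\ne i}\psi^l$. By invariance of domain, $\psi(C_1)$ and $\psi(C_2)$ each contain an open subset of the facet $\{\sigma^i_a=0\}$. Thus $F(C_1)$ and $F(C_2)$ each span $\mathbb R^{S^{-i}}$. Since $|S^{-i}|\ge3$, there are $\tau_1\in C_1$ and $\tau_2\in C_2$ for which $F(\tau_*),F(\tau_1),F(\tau_2)$ are linearly independent. Choose a functional $f$ that is positive on the first of these vectors and negative on the other two.

Let $G$ pay player $i$ according to $f$ for strategy $a$, and let all other payoffs be zero. A relative neighborhood of $\tau_1$ in $C_1$ consists of equilibria of $H(G)$. In the relative interior of $C_1$, all players other than $j$ are completely mixed. Their payoff differences therefore vanish on an open subset of $C_1$, and hence on all of $C_1$. Likewise, the payoff differences of all players other than $j'$ vanish on $C_2$.

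So all payoff differences vanish at $\tau_*$, which makes it an equilibrium of $H(G)$. But at $\psi(\tau_*)$, strategy $a$ is player $i$'s unique best response and has probability zero. This is a contradiction.

Distinct facets thus map into distinct facets, which gives $M\le N$. Now Theorem 2 applies. Since the dimensions agree, no redundant strategy is added. ∎

### Proof of Corollary 2

We first show that $\psi(\mathrm{NE}(H(G)))=\mathrm{NE}(G)$. Fix $G$ and $\sigma_*\in\mathrm{NE}(G)$. Let $v(\sigma)=(u_i(a,\sigma^{-i}))_{i,a}$, and put $z=\sigma_*+v(\sigma_*)$. For $\tau\in\Delta(T)$, define
$$g(\tau)=z-\psi(\tau)-v(\psi(\tau)).$$
Let $G_\tau$ be the game $G$ in which player $i$ receives the bonus $g(\tau)_{i,a}$ for playing $a$.

The game $H(G_\tau)$ depends continuously on $\tau$. Kakutani's theorem, applied to the best responses to $\tau$ in $H(G_\tau)$, yields a profile $\tau\in\mathrm{NE}(H(G_\tau))$. Then $\sigma=\psi(\tau)$ is an equilibrium of $G_\tau$, and its vector of payoffs in that game is $z-\sigma$. The equilibrium conditions for $\sigma$ and $\sigma_*$ give
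$$\langle z-\sigma,\sigma_*-\sigma\rangle\le0,\qquad\langle z-\sigma_*,\sigma-\sigma_*\rangle\le0.$$
Adding them yields $\|\sigma-\sigma_*\|^2\le0$. So $\sigma=\sigma_*$ and $g(\tau)=0$, and hence $\tau\in\mathrm{NE}(H(G))$.

Applying this equality to the zero game shows that $\psi$ is surjective. As $\psi$ is also injective, Definition 1 holds and Theorem 3 applies. ∎

### Proof of Corollary 3

Let $R$ be the reweighting and relabeling from Theorem 3. It is an invertible linear map on games, and $H_0=R^{-1}\circ H$ satisfies $\mathrm{NE}(H_0(G))=\mathrm{NE}(G)$ for all $G$.

In the separable case, $H_0$ is separable. Tewolde and Conitzer [2024] prove that a separable transformation preserving the equilibrium set of every game is a PAT.

In the affine case, fix a player $i$. For distinct $a,b\in S^i$ and $\mathbf k\in S^{-i}$, let $D_{ab}(\mathbf k)=u_i(a,\mathbf k)-u_i(b,\mathbf k)$. This is a linear function of $G$. Let $D'_{ab}(\mathbf k)$ be the corresponding difference in $H_0(G)$, which is an affine function of $G$.

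Let $\mathbf k,\mathbf k'$ differ in one opponent's strategy. A nonempty open set of games has an equilibrium in which player $i$ mixes over $a,b$ and the opponents mix over $\mathbf k,\mathbf k'$. For instance, take the games near matching pennies padded with strictly dominated strategies. Player $i$ is indifferent at that equilibrium in both $G$ and $H_0(G)$, so
$$D'_{ab}(\mathbf k)\,D_{ab}(\mathbf k')=D'_{ab}(\mathbf k')\,D_{ab}(\mathbf k).$$
This polynomial identity holds on an open set, and hence for all games.

The linear forms $D_{ab}(\mathbf k)$ and $D_{ab}(\mathbf k')$ are not proportional. So $D'_{ab}=\alpha_{ab}D_{ab}$ at both profiles, for one constant $\alpha_{ab}$. Changing one opponent's strategy at a time extends this to all of $S^{-i}$. The identity $D'_{ac}=D'_{ab}+D'_{bc}$ shows that all $\alpha_{ab}$ equal a single constant $\alpha^i$.

Finally, consider a game with strictly dominant strategies. If $\alpha^i<0$, its equilibrium is lost. If $\alpha^i=0$, every strategy of player $i$ occurs in some equilibrium of the transformed game. So $\alpha^i>0$, and $H_0(G)$ is a PAT of $G$. ∎

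## C Helping Lemmas

The facts in this section are known.

**C.1** [Banach, 1925]. A continuous function on a compact interval that takes each value at most twice has bounded variation. We also use the classical fact that a rectifiable curve parametrized by arc length has a derivative of norm one almost everywhere.

**C.2** (Bertini's theorem; see Schinzel [2000, Chapter 3]). Let $P_1,\dots,P_K$ be complex polynomials with no common factor. Suppose that the image of the rational map $[P_1:\dots:P_K]$ has dimension at least two. Then $\sum_lf_lP_l$ is irreducible for all $f$ outside a proper algebraic subset of $\mathbb C^K$.

**C.3.** Let $g$ be an irreducible real polynomial that takes both signs on an open box $U$. Then $g$ divides every polynomial $D$ that vanishes on $\{g=0\}\cap U$.

*Proof.* The polynomial $g$ changes sign on each segment of an open family of parallel segments in $U$. Take their direction as the last coordinate. If $g$ does not divide $D$, then Gauss's lemma provides polynomials $p,q$ such that $pg+qD$ is a nonzero polynomial in the other coordinates. This polynomial vanishes on an open set, a contradiction. ∎

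**C.4.** If a function $g$ on an open box is constant or fractional linear in each variable separately, then it is rational on some open sub-box.

*Proof.* We use induction on the dimension, the one-dimensional case being clear. Fix three values $s_1,s_2,s_3$ of the first variable. By induction, the three functions $g(s_l,\cdot)$ are rational on a common box. If $g(s_1,\cdot)=g(s_2,\cdot)$ there, then $g$ does not depend on the first variable over that box. Otherwise, shrink the box so that these two functions differ everywhere. Then $g(\cdot,z)$ is the unique fractional linear map with the three prescribed values, and its coefficients are rational in $z$. ∎
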